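\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{Treatment Changes Identify Causal Effects\\ without a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the effects of treatment changes in short panels in which a time-constant confounder is additive in the treatment equation. Huber (2026) identifies heterogeneous effects when the treatment shocks follow a random walk. We show that the random walk can be replaced by a relevance (completeness) condition that it satisfies automatically. Given common support, the distribution of potential outcomes is then identified with an unknown, serially dependent shock process and a nonseparable outcome equation, provided that the treatment has a finite exponential moment of some order $p>1$. Two periods can suffice, and the distribution of the confounder need not be identified. The result fails at $p=1$, and for bounded treatments we give the exact relevance condition. We also extend double robustness, meaning validity when the confounder is additive in either the treatment or the outcome equation, to nonlinear and time-varying effects. For normal shocks, we derive necessary and sufficient conditions for both results. With stationary first-order autoregressive normal shocks and effects that last for $L$ lags, identification takes exactly $L+2$ periods and double robustness exactly $L+3$.
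\end{abstract}

\section{Introduction}

Unobserved confounding is the main obstacle to learning causal effects from observational panels. The usual remedy restricts the outcome equation. Difference-in-differences requires the confounder to cancel from outcome changes, and nonseparable panel methods typically require the outcome unobservables to have the same conditional distribution in all periods, see e.g.\ Chernozhukov, Fern\'andez-Val, Hahn, and Newey (2013). Huber (2026) examines a different remedy, which removes the confounder from the treatment equation and takes treatment changes as the source of exogenous variation.

The difficulty is that a change is added to a prior treatment level with which it is usually associated. Huber's Model A removes this association by a random walk and thereby identifies heterogeneous effects (his Proposition 1). His Model B leaves the shock process unrestricted. The treatment change then serves as an instrument, but the resulting ratio recovers only a constant effect or a weighted average of marginal effects (his Proposition 2). Arga\~naraz, de Chaisemartin, and Lei (2026) deal with the prior level by assuming that the change is randomly assigned conditional on it. As Huber shows, this generally fails in Model B. These results leave open whether the average effect of a treatment change is identified when shocks revert to their mean and effects are heterogeneous.

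This paper shows that it is, under a nonparametric version of the first-stage condition for instruments. We consider a model that contains Models A and B and require the treatment changes to be complete for the treatment shocks, in the sense of Newey and Powell (2003). Given common support, and given $E[\exp(|D_T|^p)]<\infty$ for the treatment $D_T$ and some $p>1$, the entire distribution of the potential outcome under a treatment change is identified (Proposition~\ref{main}). The tail condition is the only requirement that Model A does not already deliver. It cannot be relaxed to $p=1$ (Proposition~\ref{tails}).

Treatments in other periods can be viewed as proxies for the confounder, so the closest general results come from the proxy literature. Miao, Geng, and Tchetgen Tchetgen (2018) and Deaner (2018) use two conditionally independent proxies and the solvability of an integral equation. In panels, Deaner obtains such proxies from a Markov restriction. Vollmer, Pfister, and Weichwald (2026) use one proxy with a known error mechanism. Miao, Hu, Ogburn, and Zhou (2023) combine completeness with the assumption that the joint distribution of treatments and confounder is identified up to relabeling the confounder. These papers do not require additivity. We show that with additivity and light tails, completeness makes their further assumptions unnecessary.

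Our proof compares the complex zeros of characteristic functions. Gassiat, Le Corff, and Leh\'ericy (2022) and Capitao-Miniconi, Gassiat, and Leh\'ericy (2024) also combine light tails with the theory of entire functions, in order to extend the lemma of Kotlarski (1967). They maintain that the errors are independent across measurements, which we do not. The absence of common zeros is a familiar condition in blind channel identification, see Xu, Liu, Tong, and Kailath (1995). The new steps are that completeness supplies this condition, and that the ambiguity left in the latent distributions has no bearing on causal effects.

We then turn to double robustness (DR). Huber's Proposition 5 shows that two-way fixed effects (TWFE) regression is valid if the confounder is additive in either the treatment or the outcome equation, provided that the effect is linear and constant over time. We remove both provisos by replacing TWFE with an instrumental-variables (IV) equation (Proposition~\ref{dr}). DR identification in panels goes back to Arkhangelsky and Imbens (2022), who use a known sufficient statistic for the confounder and identify weighted averages of effects. We need no such statistic and identify the unweighted average. For normal shocks, we determine exactly when identification and DR are possible by any method (Proposition~\ref{normal}).

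Section~\ref{setup} defines the estimands. Section~\ref{model} introduces the model and proves the main result. Section~\ref{compare} relates its assumptions to other conditions and shows how far they can be relaxed. Section~\ref{robust} treats double robustness, and Section~\ref{conc} gives a summary. The appendix contains the counterexample for $p=1$.

\section{Causal Framework and Estimands}\label{setup}

We observe a scalar treatment in periods $0,\dots,J$, collected in $D=(D_0,\dots,D_J)$, and study the outcome $Y_T$ in a period $1\le T\le J$. Let $\nabla D_t=D_t-D_{t-1}$, and let $Z=(\nabla D_1,\dots,\nabla D_J)$ be the vector of treatment changes. We write $\iota$ for a vector of ones, $I\{\cdot\}$ for an indicator, and $\varphi_U$ for the characteristic function of a variable $U$. All statements are conditional on a value of the pre-treatment covariates, which we suppress. All functions are measurable.

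The potential outcome $Y_T(d)$ under a treatment path $d$ depends on the current treatment and $L$ lags, with $0\le L\le T$. That is, it depends on the subvector $d_B$, where $B=\{T-L,\dots,T\}$. The observed outcome is $Y_T=Y_T(D)$. For a path $d$, let $d^a$ denote the path in which $d_T$ is replaced by $d_{T-1}+a$. This operation commutes with common shifts:
\begin{align}\label{commute}
(d+x\iota)^a=d^a+x\iota .
\end{align}
The outcome after a change of size $a$ from the unit's own prior level is $Y_T(D^a)$. We are interested in its distribution and, when the means exist, in
\begin{align}
\mu(a)=E[Y_T(D^a)],\qquad \Delta(a,a')=\mu(a)-\mu(a').
\end{align}
The latter is the estimand of Huber (2026).

A probability measure $\nu$ describes the changes of interest. It may put mass on two values $a$ and $a'$ or be continuous. We let $A\sim\nu$ be independent of all other variables. A \emph{structure} specifies the outcome equation and the joint distribution of all unobservables. An object indexed by $a$ is \emph{identified} in a class of structures if any two members of the class that generate the observed distribution agree on it for $\nu$-almost every $a$.

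\section{A Structural Model for Treatment Changes}\label{model}

We refer to the following as Model C:
\begin{align}\label{modelC}
D=U\iota+W,\qquad Y_T(d)=\mathcal F_T(d_B,U,V_T),\qquad (U,V_T)\perp W .
\end{align}
Here $U$ is a scalar confounder, $V_T$ has any dimension and may depend on $U$, and $\mathcal F_T$ is unrestricted. The shocks $W=(W_0,\dots,W_J)$ have an unknown joint distribution, which also absorbs time and covariate effects. Huber's Model B is the case $L=0$, $J=T$. Since $U$ cancels from differences, $Z$ is a function of $W$. Our first assumption requires $Z$ to be a relevant instrument for the shocks that reach the outcome.

\begin{assumption}\label{complete}(Completeness).\\
If $E[m(W_B)^2]<\infty$ and $E[m(W_B)\mid Z]=0$ almost surely (a.s.), then $m(W_B)=0$ a.s.
\end{assumption}

\begin{assumption}\label{support}(Common support).\\
The distribution of $(W^A)_B$ is absolutely continuous with respect to that of $W_B$.
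\end{assumption}

\begin{assumption}\label{light}(Light tails).\\
$E[\exp(|D_T|^p)]<\infty$ for some $p>1$.
\end{assumption}

Assumption~\ref{support} holds, for instance, if $W$ has an everywhere positive density and either $\nu$ has a density or $L=0$. Assumption~\ref{light} concerns only the observed treatment. Section~\ref{compare} gives primitive conditions for Assumption~\ref{complete}. The simplest case is the random walk.

\begin{example}[Model A is a special case]\label{exA}
In Model A, $\nabla D_T$ is independent of the earlier treatments and the outcome unobservables, taken jointly (Huber, 2026, equation (10)). Retain only periods $T-1$ and $T$. Put $U=D_{T-1}$ and $W=(0,\nabla D_T)$, and include the earlier treatments and the original fixed effect in $V_T$. Then \eqref{modelC} holds with $L=0$, whatever the dynamic effects are. Assumption~\ref{complete} holds because $W_T=Z$. Assumption~\ref{support} says that $\nu$ is absolutely continuous with respect to the distribution of $\nabla D_T$, which is the usual common support condition.
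\end{example}

If the distribution of $W$ were known, completeness would identify $\mu(a)$ by a standard argument. The problem is that $D$ can be split into $U\iota$ and $W$ in many ways, and each split leads to a different integral equation. We therefore first determine how two splits can differ. Under Assumption~\ref{light}, $W_T$ has all exponential moments, as the next proof shows. Applying Assumption~\ref{complete} to the real and imaginary parts of $e^{isW_T}$ then gives
\begin{align}\label{nozero}
\Pr\big(E[e^{isW_T}\mid Z]\neq0\big)>0\qquad\text{for every complex } s .
\end{align}

We use two classical results. By Hadamard's factorization theorem, two nonzero entire functions of order at most $r<\infty$ that have the same zeros, counted with multiplicity, have ratio $e^q$ for a polynomial $q$ of degree at most $r$ (Conway, 1978, Chapter XI). By van der Corput's lemma, if a smooth real function $\psi$ satisfies $|\psi^{(j)}|\ge\lambda>0$ on an interval for some $j\ge2$, then the integral of $e^{i\psi}$ over that interval is at most $C_j\lambda^{-1/j}$ in modulus, where $C_j$ depends only on $j$ (Stein, 1993, Chapter VIII, Proposition 2).

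\begin{lemma}\label{split}(Comparison of two splits).\\
Let $(U,W)$ and $(\tilde U,\tilde W)$, with $U\perp W$ and $\tilde U\perp\tilde W$, generate the same distribution of $D$. Suppose that Assumption~\ref{light} holds and that both satisfy \eqref{nozero}. After possibly exchanging the two, there is an operator of one of the forms
\begin{align}\label{K}
Kf(w)=f(w+b\iota)\qquad\text{or}\qquad Kf(w)=\int f(w+x\iota)\,k(x)\,dx ,
\end{align}
with $b\in\R$ or with $k$ real and bounded, such that
\begin{align}\label{transfer}
E[f(W)\mid Z=z]=E[Kf(\tilde W)\mid Z=z]\quad\text{for almost all } z
\end{align}
whenever $f$ is bounded and $\sup_w\int|f(w+x\iota)|\,dx<\infty$. If $D$ is bounded, $K$ has the first form.
\end{lemma}

\begin{proof}
\emph{Step 1: entire characteristic functions.} By independence and Fubini's theorem, $E[\exp(|U+w|^p)]<\infty$ for some real $w$. Young's inequality gives $|s||x|\le|x|^p+C|s|^{p/(p-1)}$. Hence $\varphi_U$ extends to an entire function of order at most $p/(p-1)$. The same holds for $\tilde U$, $W_T$, and $\tilde W_T$.

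Let $P_z$ and $\tilde P_z$ be the distributions of $W_T$ and $\tilde W_T$ given $Z=z$. For almost all $z$, they have all exponential moments, so their characteristic functions $\varphi_z$ and $\tilde\varphi_z$ are entire. Both splits give the same distribution of $D_T$ given $Z=z$. Thus, for almost all $z$,
\begin{align}\label{product}
\varphi_U\,\varphi_z=\varphi_{\tilde U}\,\tilde\varphi_z
\end{align}
on the real line and therefore on the complex plane.

\emph{Step 2: equal zeros.} Fix a complex $s$. By \eqref{nozero}, there is a $z$ for which \eqref{product} holds and $\varphi_z(s)\ne0$. Hence $\varphi_U$ vanishes at $s$ to at least the order of $\varphi_{\tilde U}$. By symmetry, the two orders are equal. Hadamard's theorem and \eqref{product} give
\begin{align}\label{ratio}
\varphi_{\tilde U}=e^{q}\varphi_U,\qquad \varphi_z=e^{q}\tilde\varphi_z
\end{align}
for a polynomial $q$, which we choose with $q(0)=0$. For real $s$, the symmetry of characteristic functions implies $q(-s)=\overline{q(s)}$. On the real line, $\operatorname{Re}q$ is therefore an even polynomial. It vanishes identically, or tends to $-\infty$ in both directions, or tends to $+\infty$ in both directions. Exchanging the splits replaces $q$ by $-q$, so we may exclude the last case.

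\emph{Step 3: the operator.} If $q$ has degree at most one, then $q(s)=ibs$ with $b$ real, and $P_z$ is $\tilde P_z$ shifted by $b$. This case applies when $D$ is bounded, because $U$ and $\tilde U$ are then bounded and their characteristic functions have order at most one. Otherwise, define the real functions
\[
k_n(x)=\frac1{2\pi}\int_{-n}^{n}e^{q(s)-isx}\,ds .
\]
They are bounded uniformly in $n$ and $x$. If $\operatorname{Re}q\to-\infty$, this holds because $e^q$ is integrable. If $\operatorname{Re}q\equiv0$, it follows from van der Corput's lemma, since the derivative of the phase of order $\deg q\ge2$ is a nonzero constant that does not depend on $x$. A subsequence of $k_n$ thus converges in the weak-$*$ topology of $L^\infty(\R)$ to a bounded function $k$.

Write a Schwartz function as $\zeta(v)=\int e^{isv}\check\zeta(s)\,ds$. Passing to the limit in $\int\zeta(v+x)k_n(x)\,dx=\int_{-n}^ne^{q(s)+isv}\check\zeta(s)\,ds$, integrating with respect to $\tilde P_z(dv)$, and using \eqref{ratio} gives
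\[
\iint\zeta(v+x)k(x)\,dx\,\tilde P_z(dv)=\int\check\zeta(s)\varphi_z(s)\,ds=\int\zeta\,dP_z .
\]
So $P_z$ has the bounded density $\int k(\cdot-v)\tilde P_z(dv)$, and the outer terms of the display agree for every Lebesgue integrable $\zeta$. Finally, given $Z=z$, we have $W=W_T\iota+\ell(z)$ and $\tilde W=\tilde W_T\iota+\ell(z)$ for the same linear map $\ell$. Taking $\zeta(v)=f(v\iota+\ell(z))$ proves \eqref{transfer} for either form of $K$.
\end{proof}

Two splits may thus differ, but only by an operator that acts along common shifts of the path. By \eqref{commute}, such an operator commutes with the intervention. This leads to our main result.

\begin{proposition}\label{main}(Identification without a random walk).\\
In Model C under Assumptions~\ref{complete}--\ref{light}, the distribution of $Y_T(D^a)$ is identified from that of $(Y_T,D)$. In particular, $\mu(a)$ and $\Delta(a,a')$ are identified whenever they exist.
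\end{proposition}

\begin{proof}
Take two structures that generate the same observed distribution, and label them as in Lemma~\ref{split}. For a rational $y$ and a positive integer $n$, define
\[
f(w)=\Pr\big(Y_T(w+U\iota)\le y,\ |w_T+U|\le n\big),
\]
and define $\tilde f$ in the same way from the second structure. We have $0\le f\le1$ and $\int f(w+x\iota)\,dx\le2n$. Hence $Kf$ is bounded, even if $k$ is not integrable. The functions $f$, $\tilde f$, and $Kf$ depend on $w$ only through $w_B$. By the independence in \eqref{modelC} and by \eqref{transfer},
\[
E[\tilde f(\tilde W)\mid Z=z]=\Pr(Y_T\le y,\,|D_T|\le n\mid Z=z)=E[f(W)\mid Z=z]=E[Kf(\tilde W)\mid Z=z].
\]
Assumption~\ref{complete} for the second structure gives $(Kf-\tilde f)(\tilde W)=0$ a.s. Assumption~\ref{support} then gives, for $\nu$-almost all $a$,
\begin{align}\label{key}
E[(Kf-\tilde f)(\tilde W^a)]=0 .
\end{align}
By \eqref{commute}, the function $w\mapsto f(w^a)$ also satisfies the conditions of Lemma~\ref{split}, and $K$ maps it to $w\mapsto(Kf)(w^a)$. Therefore
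\[
E[f(W^a)]=E[(Kf)(\tilde W^a)]=E[\tilde f(\tilde W^a)].
\]
The first and last terms equal $\Pr(Y_T(D^a)\le y,\,|D_{T-1}+a|\le n)$ in the first and second structure, respectively. There are countably many pairs $(y,n)$, so one $\nu$-null set serves for all of them. Letting $n\to\infty$ completes the proof.
\end{proof}

In practical terms, any structure that fits the data and satisfies the assumptions yields the correct effect, even if it attributes the wrong distribution to the confounder.

\section{Comparison with Other Identifying Conditions}\label{compare}

Assumption~\ref{complete} concerns unobservables and needs to be justified in applications. The following sufficient condition uses a standard deconvolution argument, see D'Haultf{\oe}uille (2011) for related results.

\begin{lemma}\label{primitive}(A sufficient condition for completeness).\\
Suppose that some function of $Z$ equals $\theta(W_B)+\eta$, where $\eta\perp W_B$, $\varphi_\eta$ is nonzero on a dense subset of $\R$, and $x\mapsto\theta(w+x\iota)$ is injective for every $w$. Then Assumption~\ref{complete} holds.
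\end{lemma}

\begin{proof}
Let $Z_B$ collect the changes between periods in $B$. It is a function of $Z$ and also of $W_B$. If $E[m(W_B)\mid Z]=0$, then
\[
E\big[m(W_B)\exp(ir^\top Z_B+is\,\theta(W_B))\big]\,\varphi_\eta(s)=0\quad\text{for all real } r,s .
\]
By continuity, the first factor vanishes everywhere. Uniqueness of Fourier transforms gives $E[m(W_B)\mid Z_B,\theta(W_B)]=0$. The conditioning variables are an injective Borel function of $W_B$, so $m(W_B)=0$ a.s.
\end{proof}

The condition on $\varphi_\eta$ holds whenever $|\eta|$ has a finite exponential moment, since $\varphi_\eta$ is then analytic. We maintain it in the first two of the following cases.

\begin{example}[Processes other than a random walk]\label{exP}
(a) If $W_0\perp W_B$, Lemma~\ref{primitive} applies to $D_T-D_0=W_T-W_0$. This covers independent shocks with two periods and $L=0$. It also covers moving averages of order less than $T-L$.

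(b) Let $W_{T+1}=h(W_T)+\varepsilon_{T+1}$, where $\varepsilon_{T+1}$ is independent of the past and $h(w)-w$ is injective. Any strict contraction qualifies, as does $h(w)=\rho w$ with $\rho\neq1$. If $J>T$, the lemma applies to $\nabla D_{T+1}$ for every $L$, so dynamic effects are unrestricted. In this case, \eqref{modelC} rules out feedback from $Y_T$ to $D_{T+1}$.

(c) Let $L=0$, and let the density of $W_T$ given $Z=z$ be proportional to $f_0(w)e^{h(z)w}$ for unknown $f_0$ and $h$. If the support of $h(Z)$ contains an interval, completeness follows from uniqueness of Laplace transforms, as in Newey and Powell (2003). This requires only two periods and no independence between or within the shocks.
\end{example}

The researcher does not need to know which of these cases applies. Moreover, the confounder can remain unidentified in all the assumptions' presence. Let $W_0$ and $W_1$ be independent standard normal, with $T=J=1$ and $L=0$. Both $U$ and $(D_0+D_1)/2$ can serve as the confounder in Model C, and both choices satisfy Assumptions~\ref{complete} and~\ref{support}. For nondegenerate $U$, only the second is a function of $D$. They are thus not relabelings of each other, as the equivalence assumption of Miao et al.\ (2023) would require.

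We next ask how far the three assumptions can be relaxed. Common support is necessary for identifying $\mu$. If it fails, there is a set $N$ with $\Pr(W_B\in N)=0$ and $\Pr((W^A)_B\in N)>0$. Adding $I\{d_B-U\iota\in N\}$ to $Y_T(d)$ leaves the data unchanged and alters $\mu$ on a set of positive $\nu$-measure. The exponent in Assumption~\ref{light} is sharp as well, as we prove in Appendix~\ref{app}.

\begin{proposition}\label{tails}(Failure under exponential tails).\\
Let $T=J=1$ and $L=0$. There are two structures in Model C with a binary outcome that satisfy Assumption~\ref{complete}, satisfy Assumption~\ref{support} for every $\nu$, and have $E[\exp(|D_t|)]<\infty$ for $t=0,1$. They generate the same distribution of $(Y_1,D)$, but their values of $\Delta(a,0)$ differ on a nonempty open set of $a$.
\end{proposition}

For bounded treatments, Lemma~\ref{split} also yields the exact relevance condition. We maintain only \eqref{nozero}, which is mild in this case. It holds whenever some linear function of $Z$ is maximized over the support of $W$ at a single point $w^*$. Indeed, conditioning on that function being close to its maximum makes the mean of $e^{isW_T}$ approach $e^{isw_T^*}\ne0$. The condition below is the analogue, for latent shocks, of the condition for identifying linear functionals in Severini and Tripathi (2006).

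\begin{proposition}\label{bounded}(Exact condition for bounded treatments).\\
Consider the structures in Model C with bounded $D$ that satisfy \eqref{nozero}. In this class, the distributions of $U$ and $W$ are identified up to opposite shifts. For a given distribution of $W$, the distribution of $Y_T(D^a)$ is identified for every choice of bounded $U$, of $V_T$, and of $\mathcal F_T$ if and only if every bounded $m$ satisfies
\begin{align}\label{exact}
E[m(W_B)\mid Z]=0\ \text{a.s.}\quad\Longrightarrow\quad E[m((W^a)_B)]=0\ \text{for $\nu$-almost all } a .
\end{align}
\end{proposition}

\begin{proof}
The first claim is the case $q(s)=ibs$ of \eqref{ratio}. It follows that if \eqref{exact} holds for one structure, it holds for all observationally equivalent ones. The proof of Proposition~\ref{main} uses Assumptions~\ref{complete} and~\ref{support} only to obtain \eqref{nozero} and \eqref{key}. Since \eqref{exact} also gives \eqref{key}, it is sufficient.

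Conversely, let $m$ with $|m|\le1$ violate \eqref{exact}. Choose $r$ so that all $|W_t|\le r$ and so that the violation occurs on a subset of $[-r,r]$ with positive $\nu$-measure. Let $U$ and $V_T$ be independent and uniform on $[-2r,2r+1]$ and $[0,1]$, respectively. Define two outcomes by
\[
Y_T^{\pm}(d)=I\big\{2V_T\le1\pm I\{0\le d_T\le1\}\,m(d_B-U\iota)\big\}.
\]
For a set $N\subset[0,1]$ of Lebesgue measure $|N|$, integrating over $U$ gives
\[
E[I\{D_T\in N\}m(W_B)\mid Z]=\frac{|N|}{4r+1}E[m(W_B)\mid Z]=0 .
\]
Both outcomes therefore have $\Pr(Y_T=1\mid D)=1/2$. For $|a|\le r$, the same integration gives $\mu^+(a)-\mu^-(a)=E[m((W^a)_B)]/(4r+1)$, so identification fails.
\end{proof}

\section{Double Robustness and the Number of Periods}\label{robust}

We now suppose that $Y_{T-1}$ is observed too and that $T\ge L+1$. The outcome change $\nabla Y_T=Y_T-Y_{T-1}$ depends on the treatments in periods $B^+=\{T-L-1,\dots,T\}$. We assume that $Y_{T-1}$ and $Y_T$ are square integrable and that $Y_T(D^a)$ is integrable for all $a$. Consider two routes, where $t\in\{T-1,T\}$.
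\begin{itemize}
\item[(i)] \emph{Additive treatment equation.} $D=U\iota+W$ and $Y_t(d)=\mathcal F_t(d_{t-L},\dots,d_t,U,V_t)$, with $(U,V_t)\perp W$ for each $t$.
\item[(ii)] \emph{Additive outcome equation.} $Y_t(d)=\mathcal G_t(d_{t-L},\dots,d_t,V_t)+U$, with $V_t\perp D$ for each $t$ and $E[U^2]<\infty$. The dependence between $U$ and $D$ is unrestricted.
\end{itemize}
These extend the two routes in Huber's Proposition 5 to effects that vary across units, treatment levels, and periods. We call a structure \emph{regular} if it follows route (i) and satisfies Assumptions~\ref{complete} and~\ref{support} with $B^+$ in place of $B$, or if it follows route (ii) and satisfies Assumption~\ref{support} with $(D,B^+)$ in place of $(W,B)$.

The link between the routes is an IV regression of the outcome change on treatment levels, with treatment changes as instruments. For a function $g(d)$ that depends only on $d_{B^+}$ and has $E[g(D)^2]<\infty$, consider
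\begin{gather}
E[\nabla Y_T-g(D)\mid Z]=0,\label{iv}\\
\mu(a)=E[Y_{T-1}]+E[g(D^a)].\label{formula}
\end{gather}
Under route (i), $g$ is in general not an average dose-response function. It acts like the bridge function of Miao et al.\ (2018), and it need not exist.

\begin{proposition}\label{dr}(Double robustness under nonlinear and time-varying effects).\\
For regular structures, the following holds.
\begin{itemize}
\item[(a)] Under route (i), every solution of \eqref{iv} satisfies \eqref{formula} for $\nu$-almost all $a$ at which $g(D^a)$ is integrable.
\item[(b)] Under route (ii), some solution of \eqref{iv} satisfies \eqref{formula} for all $a$. If the solution is a.s.\ unique, every version of it satisfies \eqref{formula} for $\nu$-almost all $a$.
\item[(c)] Under Assumption~\ref{light}, $\mu(a)$ is identified in the union of the two routes, whether or not \eqref{iv} has a solution.
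\end{itemize}
\end{proposition}

\begin{proof}
Functions defined by expectations are set to zero where one of the expectations does not converge absolutely. For (a), let
\begin{align}\label{m}
m(w)=E[Y_T(w+U\iota)]-E[Y_{T-1}(w+U\iota)]-E[g(w+U\iota)].
\end{align}
Applying independence to each term gives $m(W)=E[\nabla Y_T-g(D)\mid W]$. This is a square integrable function of $W_{B^+}$ with zero mean given $Z$. By completeness, $m(W)=0$ a.s. By common support, $m(W^a)=0$ a.s.\ for $\nu$-almost all $a$. Since $Y_{T-1}(D^a)=Y_{T-1}$, equation \eqref{commute} and Fubini's theorem give $E[m(W^a)]=\mu(a)-E[Y_{T-1}]-E[g(D^a)]$. This proves (a).

For (b), let $g(d)=E[\mathcal G_T(d_{T-L},\dots,d_T,V_T)]-E[\mathcal G_{T-1}(d_{T-L-1},\dots,d_{T-1},V_{T-1})]$. Because $U$ cancels and $V_t\perp D$, we have $g(D)=E[\nabla Y_T\mid D]$ and $g(D^a)=E[Y_T(D^a)-Y_{T-1}\mid D]$. These imply \eqref{iv} and \eqref{formula}. By common support, functions that agree a.s.\ at $D$ also agree a.s.\ at $D^a$ for $\nu$-almost all $a$.

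For (c), take two regular structures with the same observed distribution. If both follow route (i), Proposition~\ref{main} applies, because the assumptions for $B^+$ imply those for $B$. If both follow route (ii), their functions $g$ from (b) both equal $E[\nabla Y_T\mid D]$ at $D$, and common support gives the claim. If they follow different routes, take $g$ from (b) for the structure on route (ii). Equation \eqref{iv}, the integrability of $g(D^a)$, and the right-hand side of \eqref{formula} involve only the observed distribution. By (a), the same $g$ therefore yields $\mu(a)$ in the other structure.
\end{proof}

For polynomial responses, \eqref{iv} reduces to two-stage least squares (2SLS). A rank condition then replaces regularity and the tail condition.

\begin{example}[A doubly robust 2SLS regression]\label{poly}
Let each $Y_t(\cdot)$ be a polynomial of bounded degree with random coefficients, and let these coefficients, $U$, and $D$ have finite moments of all orders. Suppose that $Y_T(\cdot)-Y_{T-1}(\cdot)$ lies in a finite-dimensional space $\mathcal P$ of polynomials in $d_{B^+}$ that is closed under the shifts $d\mapsto d+x\iota$.

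The linear map $g\mapsto E[g(\cdot+U\iota)]$ sends $\mathcal P$ into itself and preserves the terms of highest degree, so it is bijective. Under route (i), some $g\in\mathcal P$ thus makes \eqref{m} vanish identically. Under route (ii), the function in the proof of (b) lies in $\mathcal P$. In both cases, some $g\in\mathcal P$ satisfies \eqref{iv}, and \eqref{formula} for all $a$. It is recovered by 2SLS of $\nabla Y_T$ on a basis of $\mathcal P$, with any square integrable functions of $Z$ that satisfy the rank condition as instruments.

TWFE uses $(1,\nabla D_T)$ as both regressors and instruments. Using the regressors $(1,D_T,D_{T-1})$ and the instruments $(1,\nabla D_T,\nabla D_{T-1})$ instead allows random slopes that change over time when $L=0$. The coefficient on $D_T$ is the average slope in period $T$ under either route. If $D$ is stationary with autocovariances $\gamma_j$, the covariance matrix between the nonconstant instruments and regressors has determinant $(\gamma_0-\gamma_1)(\gamma_0-\gamma_2)$, which is positive except in degenerate cases. Instrumenting levels by differences is familiar from Arellano and Bover (1995).
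\end{example}

The last regression uses one more period of treatment data than TWFE. We now show that this cost is unavoidable. For normal shocks, we obtain exact conditions that hold against all structures, including those that are not normal and those that violate completeness or common support.

\begin{proposition}\label{normal}(Necessary and sufficient conditions under normal shocks).\\
Let $D$ be distributed as $U\iota+W$, where $W\perp U$ is normal with positive definite covariance matrix $\Sigma$. Let Assumption~\ref{light} hold, let $\nu$ be standard normal, and put $c=\Sigma^{-1}\iota/(\iota^\top\Sigma^{-1}\iota)$.
\begin{itemize}
\item[(a)] In Model C, $\mu$ is identified for every outcome distribution compatible with the model if and only if $c_T=0$ or $c_t\ne0$ for some $t\notin B$.
\item[(b)] In the union of routes (i) and (ii), $\mu$ is identified for every compatible outcome distribution if and only if $c_T=0$ or $c_t\ne0$ for some $t\notin B^+$.
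\end{itemize}
If the respective condition fails, there is an observed distribution at which $\Delta(a,a')$ is unidentified for all $a\neq a'$, even among linear outcome equations.
\end{proposition}

\begin{proof}
Since $\Sigma c$ is proportional to $\iota$, the variable $c^\top W$ is uncorrelated with $Z$ and hence independent of it. Thus $S=c^\top D$ is independent of $Z$. The vector $W^*=D-S\iota$ is a linear function of $Z$ and has a nondegenerate normal distribution on the hyperplane $H=\{w:c^\top w=0\}$.

\emph{Sufficiency.} Take any structure $(\tilde U,\tilde W,\tilde V_T)$ in Model C that generates this distribution of $D$. Then $\varphi_S(s)=\varphi_{\tilde U}(s)E[\exp(is\,c^\top\tilde W)\mid Z]$ a.s.\ for every real $s$. The function $\varphi_{\tilde U}$ is entire, so its zeros are isolated, and it follows that $c^\top\tilde W\perp Z$. Together with $\tilde W\perp(\tilde U,\tilde V_T)$, this gives $Z\perp(S,\tilde U,\tilde V_T)$. Without changing any potential outcome, we can therefore rewrite the structure with confounder $S$, shocks $W^*$, and outcome unobservable $(\tilde U,\tilde V_T)$.

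The rewritten structure satisfies Assumption~\ref{complete} because $W^*$ is a function of $Z$. To verify Assumption~\ref{support}, let $H_B$ be the projection of $H$ on the coordinates in $B$. The condition in (a) says that $v=(0,\dots,0,1)$ belongs to $H_B$. Then
\[
(W^{*A})_B=W^*_B+(A-\nabla D_T)v
\]
is normal and takes values in $H_B$. It is nondegenerate there. Indeed, a nonzero linear functional on $H_B$ either does not vanish at $v$ and gets positive variance from $A$, or vanishes at $v$ and takes the same value as at $W_B^*$. So Assumption~\ref{support} holds, and Proposition~\ref{main} applies.

For (b), the same argument with $B^+$ turns every structure on route (i) into a regular one. Every structure on route (ii) is regular, because $D$ has an everywhere positive density. Proposition~\ref{dr}(c) then applies.

\emph{Necessity.} Suppose that $c_T\ne0$ and that $c$ vanishes outside $B$. With confounder $S$ and shocks $W^*$, the outcomes $Y_T(d)=S$ and $Y_T(d)=c^\top d$ both satisfy Model C and both give $Y_T=S$. Their effects are $0$ and $c_T(a-a')$.

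Suppose instead that $c_T\neq0$ and that $c$ vanishes outside $B^+$, and let $j=T-L-1$. On route (i), take $Y_T(d)=S$ and $Y_{T-1}(d)=0$. On route (ii), take the confounder $\tilde U=c_jD_j$ and
\[
Y_T(d)=c_B^\top d_B+\tilde U,\qquad Y_{T-1}(d)=-c_jd_j+\tilde U .
\]
Both give $(Y_{T-1},Y_T)=(0,S)$, and their effects are again $0$ and $c_T(a-a')$.
\end{proof}

Up to a constant, $S$ is the residual from a regression of $D_T$ on $Z$, so the conditions can be checked from treatment data alone. In this normal case, $S$ plays the role of the sufficient statistic in Arkhangelsky and Imbens (2022).

With two periods and $L=0$, the condition in (a) is $\mathrm{Cov}(\nabla D_1,D_1)\ne0$. Hence the first-stage condition under which Huber identifies a constant effect in Model B already identifies the average of arbitrary heterogeneous effects when shocks are normal. The condition in (b) becomes $\mathrm{Cov}(\nabla D_1,D_0)=0$, which is the random walk. The breakdown of DR that his Example 5 exhibits for TWFE therefore affects every two-period method when shocks are normal and do not follow a random walk.

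For stationary first-order autoregressive shocks with coefficient $\rho$, the vector $c$ is proportional to $(1,1-\rho,\dots,1-\rho,1)$ and has no zero entry. Identification then holds exactly when at least $L+2$ periods are observed, and DR holds exactly when at least $L+3$ are observed. Table~\ref{tab} collects the main comparisons.

\begin{table}[ht]
\centering\small
\caption{Requirements for identifying the average effect of a treatment change\label{tab}}
\begin{tabular}{p{4.3cm}p{4.3cm}p{6.2cm}}
\toprule
 & Huber (2026) & This paper\\
\midrule
Heterogeneous effects & Random walk, common support & Completeness, light tails, common support\\
Double robustness & Linear, time-constant effect & Regularity and light tails, with nonlinear and time-varying effects\\
Normal shocks & As above & Necessary and sufficient conditions, given light tails\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{conc}

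This paper has shown that treatment changes can identify heterogeneous causal effects even when they are associated with prior treatment levels. If the confounder is additive in the treatment equation and the treatment has light tails, completeness and common support suffice. The data may be compatible with many distributions of the confounder, but all that satisfy the assumptions imply the same effect. The argument also makes identification robust to whether additivity holds in the treatment or in the outcome equation, typically at the cost of one more period.

Completeness remains an assumption about unobservables, and common support limits the changes that can be evaluated when shocks are bounded. Our results concern identification. Apart from the 2SLS regression of Example~\ref{poly}, we have not proposed estimators, and we make no claim about convergence rates.

\appendix
\section{Counterexample under Exponential Tails}\label{app}

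This appendix proves Proposition~\ref{tails}. The idea is to choose two confounders whose characteristic functions alternately dominate each other, so that no operator as in \eqref{K} connects the two splits.

\emph{Two distributions.} Let $b_1=10$ and $b_{n+1}=b_n^3$. With $\delta_x$ denoting a point mass, put
\[
\lambda_n=b_n\big(\tfrac12\delta_{1/b_n}+\tfrac12\delta_{-1/b_n}-\delta_0\big),\qquad \psi_n(s)=b_n(1-\cos(s/b_n)).
\]
Let $\xi_n$ be independent compound Poisson variables whose distributions are the convolution exponentials $\exp_*(\lambda_n)$. They are symmetric and have characteristic functions $e^{-\psi_n}$ and variances $1/b_n$. Let $\xi$ and $\tilde\xi$ be their sums over odd and even $n$, with distributions $Q$ and $\tilde Q$. Since $\sum_nb_n(\cosh(x/b_n)-1)<\infty$ for all real $x$, both sums have all exponential moments. Their remainders tend to zero in probability, with uniformly bounded exponential moments of each order.

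For $n\ge2$ and $s\in[\pi b_n,\pi b_n+2\pi]$, we have $s\le4b_n$ and
\begin{align}\label{dominate}
\psi_n(s)\ge b_n,\qquad \sum_{j\ne n}\psi_j(s)\le2\sum_{j<n}b_j+\sum_{j>n}\frac{s^2}{2b_j}\le4b_{n-1}+2 .
\end{align}

\emph{A family of densities.} Let $e_0(x)=e^{-2|x|}$ and $\mathcal L=L^1(e_0(x)\,dx)$. Let $\Lambda(x)=\max(1-|x|,0)$, whose Fourier transform is $\hat\Lambda(s)=2(1-\cos s)/s^2\ge0$. Put
\[
h=\Lambda*\tilde Q-\gamma\,\Lambda*Q,
\]
with $\gamma>0$ chosen so that $\int he_0=0$. The function $h$ is continuous, integrable, and vanishes at infinity. It is not zero, since otherwise Fourier transforms would give $\gamma=1$ and $Q=\tilde Q$, whereas the variances differ.

As $1$ and $h$ are linearly independent, there are bounded, compactly supported $\alpha_1$ and $\alpha_2$ with $\int\alpha_1=\int h\alpha_2=1$ and $\int h\alpha_1=\int\alpha_2=0$. Enumerate the bounded intervals with rational endpoints as $N_1,N_2,\dots$, and define
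\[
e_j=e_0+\epsilon_j\Big(I\{\cdot\in N_j\}-|N_j|\,\alpha_1-\alpha_2\int_{N_j}h\Big),
\]
with $\epsilon_j>0$ so small that $e_0/2\le e_j\le2e_0$. Each $e_j$ is a density with $\int he_j=0$. Moreover,
\begin{align}\label{annihilator}
f\in\mathcal L\ \text{ and }\ \int fe_j=0\ \text{ for all } j\ge0\quad\Longrightarrow\quad f\text{ is a multiple of } h .
\end{align}
Indeed, these conditions give $\int_{N_j}f=\int_{N_j}(\beta_1+\beta_2h)$ for all $j\geq1$, where $\beta_l=\int f\alpha_l$. So $f=\beta_1+\beta_2h$ almost everywhere, and $\int fe_0=0$ forces $\beta_1=0$.

\emph{The two structures.} Let $Z=2^{-j}$ with probability $2^{-j-1}$ for $j\ge0$, and let $\eta$ have density $e_j$ given $Z=2^{-j}$. Let $G$ be standard normal and $V$ uniform on $[0,1]$, with $(Z,\eta)$, $G$, $V$, $\xi$, and $\tilde\xi$ independent. Define
\begin{align*}
U&=G+\xi, & W_1&=\eta+\tilde\xi, & W_0&=W_1-Z,\\
\tilde U&=G+\tilde\xi, & \tilde W_1&=\eta+\xi, & \tilde W_0&=\tilde W_1-Z .
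\end{align*}
Both give the same $D$, and $E[\exp(|D_t|)]<\infty$. Assumption~\ref{support} holds for every $\nu$, because the period-1 shocks have positive densities and the period-0 shocks have densities. The densities $f_U$ and $f_{\tilde U}$ are continuous and positive. Define
\begin{align*}
Y_1(d)&=I\Big\{V\le\tfrac12+\epsilon\,I\{0\le d_1\le1\}\,\Lambda(d_1-U)/f_U(U)\Big\},\\
\tilde Y_1(d)&=I\Big\{V\le\tfrac12+\epsilon\gamma\,I\{0\le d_1\le1\}\,\Lambda(d_1-\tilde U)/f_{\tilde U}(\tilde U)\Big\}.
\end{align*}
The added terms vanish unless the confounder lies in $[-1,2]$. Both thresholds therefore lie in $[0,1]$ for small $\epsilon>0$. For any Borel set $N$, integrating over $U$ gives
\[
\Pr(Y_1=1,D_1\in N\mid Z)=\tfrac12\Pr(D_1\in N\mid Z)+\epsilon\,|N\cap[0,1]|\,E[\Lambda(W_1)\mid Z].
\]
The second structure has $\gamma E[\Lambda(\tilde W_1)\mid Z]$ in place of the last expectation. At $Z=2^{-j}$, the two differ by $\int he_j=0$. The observed distributions thus coincide.

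The same integration gives $\mu(a)-\tilde\mu(a)=\epsilon E[h(\eta-Z+a)]$. This function of $a$ is continuous, integrable, and vanishes at infinity. Its Fourier transform is $\epsilon\hat h(s)\varphi_{Z-\eta}(s)$. This is not identically zero, because $\hat h$ is a nonzero entire function and $\varphi_{Z-\eta}(0)=1$. Hence $\mu-\tilde\mu$ is not constant, and the values of $\Delta(a,0)$ differ on a nonempty open set.

\emph{Completeness.} Suppose that $E|m(W_1)|<\infty$ and $E[m(W_1)\mid Z]=0$. The density of $W_1$ is at least a positive multiple of $e_0$, so $m\in\mathcal L$. Convolution with a signed measure $\tau$ has norm at most $\int e^{2|x|}|\tau|(dx)$ on $\mathcal L$, which justifies the convolutions below. By symmetry of $\tilde Q$ and by \eqref{annihilator}, $m*\tilde Q=\beta h$ for some $\beta$. With $f=m-\beta\Lambda$, this reads $f*\tilde Q=-\beta\gamma\,\Lambda*Q$.

For even $n$, let $\tau_n=\exp_*(-\lambda_2-\lambda_4-\dots-\lambda_n)$. It satisfies $\int e^{2|x|}|\tau_n|(dx)<\infty$, since this norm is submultiplicative. The measure $R_n=\tilde Q*\tau_n$ is the distribution of $\xi_{n+2}+\xi_{n+4}+\cdots$, and
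\begin{align}\label{remainder}
f*R_n=-\beta\gamma\,\Lambda*Q*\tau_n .
\end{align}
Translation is continuous in $\mathcal L$, and the remainders tend to zero with bounded exponential moments. Hence $f*R_n\to f$ in $\mathcal L$.

If $\beta\ne0$, then $\Lambda*Q*\tau_n$ is therefore bounded in $\mathcal L$. Since $e^{-x^2/2}\le e^2e_0(x)$, its integral against $\exp(i\pi b_nx-x^2/2)$ is bounded in $n$. With $\phi$ denoting the standard normal density, this integral equals
\[
\int\hat\Lambda(s)\exp\Big(\sum_{j\le n,\ j\text{ even}}\psi_j(s)-\sum_{j\text{ odd}}\psi_j(s)\Big)\phi(s-\pi b_n)\,ds .
\]
The integrand is nonnegative. By \eqref{dominate}, the interval $[\pi b_n,\pi b_n+2\pi]$ contributes at least
\[
\frac{4\pi\,\phi(2\pi)}{(4b_n)^2}\exp(b_n-4b_{n-1}-2),
\]
which tends to infinity. This contradiction shows that $\beta=0$. Equation \eqref{remainder} then gives $f=0$, so $m=0$.

For the second structure, $m*Q=\beta h$ reads $(m+\beta\gamma\Lambda)*Q=\beta\,\Lambda*\tilde Q$. The same argument applies with odd and even indices exchanged. Both structures thus satisfy Assumption~\ref{complete}.\hfill$\square$

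\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Arellano, M., and Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. \emph{Journal of Econometrics}, 68, 29--51.

Arga\~naraz, F., de Chaisemartin, C., and Lei, Z. (2026). Randomly assigned first-differences? arXiv:2411.03208.

Arkhangelsky, D., and Imbens, G. W. (2022). Doubly robust identification for causal panel data models. \emph{Econometrics Journal}, 25, 649--674.

Capitao-Miniconi, J., Gassiat, \'E., and Leh\'ericy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81, 535--580.

Conway, J. B. (1978). \emph{Functions of One Complex Variable} (2nd ed.). Springer.

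Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

D'Haultf{\oe}uille, X. (2011). On the completeness condition in nonparametric instrumental problems. \emph{Econometric Theory}, 27, 460--471.

Gassiat, \'E., Le Corff, S., and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics}, 50, 303--323.

Huber, M. (2026). When do treatment changes identify causal effects? arXiv:2606.02234.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics}, 20, 69--76.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105, 987--993.

Miao, W., Hu, W., Ogburn, E. L., and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. \emph{Journal of the American Statistical Association}, 118, 1953--1967.

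Newey, W. K., and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica}, 71, 1565--1578.

Severini, T. A., and Tripathi, G. (2006). Some identification issues in nonparametric linear models with endogenous regressors. \emph{Econometric Theory}, 22, 258--278.

Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.

Vollmer, S., Pfister, N., and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.

Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing}, 43, 2982--2993.
\endgroup

\end{document}
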